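# The Price of Offering Every Waiting Agent in Queueing Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the queueing matching bandits of Kim and Oh, $N$ queues are assigned to $K$ servers, and each server chooses among its assigned queues by a Multinomial Logit (MNL) model. Every nonempty queue must be offered to some server in every round, even when it only distracts that server from other jobs. We ask how much throughput this rule costs relative to a scheduler that may hold queues back. It costs nothing with one server, but already costs something with two. The loss is never more than a universal constant factor: we give a learning algorithm that stabilizes $1/12$ of the unrestricted capacity region for all system sizes and all preferences. In contrast, MaxWeight, the oracle of this model, can fall short of the achievable throughput by a factor arbitrarily close to $K$, and so can every algorithm with sublinear regret against it. When assortment sizes are unrestricted, the worst-case fraction of capacity that is lost is $(1+o(1))/K$.

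## 1 Introduction

Ride-hailing platforms and online labor markets show a worker several waiting requests and let the worker pick one or decline them all. Kim and Oh [1] model this as a queueing system whose servers (arms) choose among the queues (agents) offered to them. Their algorithms learn the unknown preferences while imitating MaxWeight, and their regret measures how well they imitate it.

In their model, the assortments must cover all nonempty queues. This is a natural service promise, since a waiting request is always visible to somebody. In a classical queueing system, putting a waiting job in a free position does no harm. Under MNL choice, the extra job competes with every other job on that arm, and the only way to remove a competitor from the market is to empty its queue.

The analysis in [1] does not meet this difficulty. It assumes that one fixed assignment serves every agent fast enough even when all queues are nonempty. The system may be able to carry far more traffic than that, which leads to our question:

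*How much throughput is lost by offering every waiting agent, and is MaxWeight the right oracle under this rule?*

**Summary of Our Contributions**

- We show that MaxWeight is not throughput optimal in this model. It fails with four agents and two arms on traffic that a fixed assignment stabilizes. With $K$ arms, the gap can be arbitrarily close to a factor of $K$. Every policy with sublinear regret fails on the same instances (Theorem 1).
- We propose `Park-QMB`, which knows neither the preferences nor the arrival rates and stabilizes $1/12$ of the unrestricted capacity region on every instance (Theorem 2).
- We show that some loss is unavoidable, even when all features are zero. When assortment sizes are unrestricted, we determine the worst-case loss to first order (Proposition 2 and Theorem 3).

The table gives the fraction of unrestricted capacity that can be guaranteed in the worst case. Here $L$ is the maximum assortment size.

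| Instances | Best policy | MaxWeight |
|---|---|---|
| $K=1$ | $1$ | $1$ |
| $L\ge N$ | $1-\frac1K+O(\frac{\log K}{K^2})$ | $1-\frac1K+O(\frac{\log K}{K^2})$ |
| all $N\le KL$ | at least $1/12$; at most $0.91$ for $K=4$ | at most $1/K$ |

## 2 Related Work

**Bandits for Queues.** Stability under unknown service rates is studied in [2, 3, 4], without MNL choice. The closest work is [1], whose model we use and whose stability results assume slackness under one fixed assignment. Contextual queueing bandits, including a version with MNL feedback, are studied in [5, 6] with queue length regret as the objective. Stochastic matching bandits [7] have MNL arms but no queues, and agents may be left unassigned. We know of no earlier study of the capacity lost by the covering rule.

**Instability of MaxWeight.** MaxWeight is throughput optimal in classical single-hop networks [8]. It can fail when flows come and go [9], in multihop networks [10], and when scheduling decisions change the state of the servers [11]. Our system is single-hop, with a fixed set of queues and memoryless servers. What fails here is the usual freedom to drop a queue from a schedule. Our large example shares one device with [10]: traffic is split over many small queues so that MaxWeight gives it little weight.

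**MNL Choice and Coupled Queues.** For a fixed assignment, the system consists of queues with coupled service rates [12], and each arm resembles generalized processor sharing [13]. The inequalities in Proposition 1 are those of the sales-based linear program [14], and we regard that proposition as a preliminary. Our main stability proof uses two familiar tools: a random directed cut, and a smoothed piecewise linear Lyapunov function as in [15].

## 3 Problem Statement

There are $N$ agents and $K$ arms. Each arm can be offered at most $L$ agents, and $N\le KL$. Agent $n$ has a feature $x_n\in\mathbb R^d$ and arm $k$ has a parameter $\theta_k\in\mathbb R^d$. Write $w_{nk}=\exp(x_n^\top\theta_k)$ and $w_k(S)=\sum_{n\in S}w_{nk}$. When offered $S$, arm $k$ serves one job of $n\in S$ with probability
$$\mu_k(n|S)=\frac{w_{nk}}{1+w_k(S)},$$
and it declines all agents with probability $1/(1+w_k(S))$.

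Every positive matrix $(w_{nk})$ arises from some features. We call an instance *normalized* if $\|x_n\|_2,\|\theta_k\|_2\le1$, as assumed in [1]. We impose this only where stated.

Arrivals $A_n(t)$ are independent Bernoulli variables with means $\lambda_n\in(0,1)$. Given the offers, arms choose independently of each other and of the arrivals. Let $D_n(t)$ indicate that $n$ is served in round $t$. Then $Q(1)=0$ and
$$Q_n(t+1)=Q_n(t)+A_n(t)-D_n(t).$$
Let $\mathcal N_t=\{n:Q_n(t)>0\}$. For a vector $v$ and a set $S$, we write $v[S]=\sum_{n\in S}v_n$.

A *plan* $\sigma=(S_1,\dots,S_K)$ consists of disjoint sets of at most $L$ agents each. Its service vector $\mu(\sigma)$ has coordinate $\mu_k(n|S_k)$ for $n\in S_k$, and zero for omitted agents. Let $\mathcal M(\mathcal N)$ be the set of plans whose union is exactly $\mathcal N$.

As in [1], a *policy* must offer some $\sigma_t\in\mathcal M(\mathcal N_t)$ in every round. Our negative results allow the policy to be randomized, to depend on the history, and to know all parameters and the horizon $T$.

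**Objective Function.** The average queue length and the regret of [1] are
$$\mathcal Q(T)=\frac1T\sum_{t\le T}\mathbb E\|Q(t)\|_1,\qquad \mathcal R(T)=\sum_{t\le T}\mathbb E\Big[\max_{\sigma\in\mathcal M(\mathcal N_t)}Q(t)\cdot\mu(\sigma)-Q(t)\cdot\mu(\sigma_t)\Big].$$
MaxWeight always offers a maximizer, so it has zero regret.

**Definition 1.** A policy is *stable* if $\limsup_{T\to\infty}\mathcal Q(T)<\infty$.

**Definition 2.** The *load* $\rho(\lambda)$ is the least $\rho$ such that $\lambda\le\rho\,\mathbb E_{\sigma\sim p}\,\mu(\sigma)$ coordinatewise for some distribution $p$ over plans.

The load describes a scheduler that may hold agents back. Such a scheduler can stabilize every $\lambda$ with $\rho(\lambda)<1$ and none with $\rho(\lambda)>1$ (Appendices A.2 and A.4). We therefore measure a policy by the loads at which it remains stable.

## 4 Preliminary Study: When Offering Everyone Is Cheap

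A *fixed assignment* chooses $(S_k)_k\in\mathcal M([N])$ once and offers $S_k\cap\mathcal N_t$ to arm $k$ in every round.

**Proposition 1.** *A fixed assignment is stable if*
$$\lambda[S_k]+\frac{\lambda_n}{w_{nk}}<1\qquad\text{for all }k\text{ and }n\in S_k.\tag{1}$$
*In particular, when $K=1$, the only policy is stable whenever $\rho(\lambda)<1$.*

*Proof.* See Appendix A.3. ∎

With several arms and enough room, unwanted agents can be collected on a few arms.

**Proposition 2.** *If $N\le(K-j)L$ for an integer $j\ge1$, then MaxWeight is stable whenever $\rho(\lambda)<j/K$. In particular, when $L\ge N$, it is stable whenever $\rho(\lambda)<1-1/K$.*

*Proof.* See Appendix A.4. ∎

This argument gives nothing when $N=KL$, because a fully backlogged system then fills every seat of every arm. The next section covers that case.

## 5 Algorithms and Analyses

### 5.1 MaxWeight and Low-Regret Algorithms

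**Theorem 1.** *On each of the following instances, some policy is stable, but every policy with $\mathcal R(T)=o(T)$ has $\mathcal Q(T)\to\infty$.*

*(a) A normalized instance with $N=4$ and $K=L=d=2$. Here the stable policy is a fixed assignment.*

*(b) For any $K\ge2$ and $\delta\in(0,1/2)$, an instance with $K$ arms, $d=2$ and $\lambda=c\nu$. Here $\nu$ is a fixed vector and $c$ is any number with $1<c\le(1-\delta)K$. All utilities satisfy $|x_n^\top\theta_k|=O(\log(K/\delta))$.*

The theorem applies to MaxWeight with any tie-breaking rule. Part (a) has the same dimensions as the main experiment of [1]. Both instances violate the slackness assumption of [1], so there is no conflict with the results stated there. Outside that assumption, however, small regret can rule out stability.

*Proof sketch.* The full proof is in Appendix A.5. In (b), one *lead* agent needs arm 1. There are also $L-1$ *blockers*, who would be served well on the other arms. All remaining agents are *fillers*, who have almost no traffic and are very attractive to arm 1.

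Serving the fillers would take a negligible fraction of the time and would free almost every seat. MaxWeight never makes this investment, because a filler on arm 1 reduces the lead agent's service in the current round. The fillers therefore occupy arms $2,\dots,K$ forever. This forces the blockers onto arm 1, so one arm does essentially all the work. ∎

### 5.2 Parking-based Algorithm

Our algorithm controls *which* agents can distract each arm. Every agent receives a permanent parking arm, chosen so that the parked traffic is balanced. In most rounds, the algorithm carries out a random part of a good plan by swaps. The swaps ensure that an arm following the plan sees only planned agents and its own parked agents.

---

**Algorithm 1: Parking Queueing Matching Bandit (`Park-QMB`)**

**Input:** $T$. Set $\tau=\lceil T^{1/3}\rceil$.

1. **Explore.** In each round $t\le\tau$, draw a uniform element of $\mathcal M([N])$, delete the empty agents, and offer the result.
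2. **Estimate.** Let $\hat\lambda_n$ be the empirical arrival rate. Among the rounds in which $n$ was offered to $k$, let $a_{nk}$ count those in which $k$ served $n$, and let $b_{nk}$ count those in which $k$ declined everyone. Set $\hat w_{nk}=a_{nk}/b_{nk}$. Replace zero or undefined estimates by $1$. Let $\hat\mu$ denote service vectors computed from $\hat w$.
3. **Design.** Sort the agents by decreasing $\hat\lambda_n$ and deal them cyclically into parking sets $P_1,\dots,P_K$. Choose a distribution $p$ over plans that maximizes $\min_n\mathbb E_{\sigma\sim p}\,\hat\mu_n(\sigma)/\hat\lambda_n$.
4. **Schedule.** In each round $t>\tau$, seat $P_k\cap\mathcal N_t$ on arm $k$. With probability $2/5$, offer this seating. Otherwise:
   - Draw $(G_1,\dots,G_K)\sim p$. Independently mark each arm *open* or *closed* by a fair coin.
   - For each open arm $k$, take in turn each $n\in G_k\cap\mathcal N_t$ whose parking arm is closed, and move $n$ to $k$. If $k$ now holds $L+1$ agents, move one of them who is not in $G_k$ to the seat that $n$ left.
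   - Offer the resulting seating.

---

#### 5.2.1 Stability Analysis of `Park-QMB`

**Theorem 2.** *For all $N\le KL$, all preferences, and every $\lambda$ with $\rho(\lambda)\le1/12$, Algorithm 1 is stable. Moreover, $\limsup_T\mathcal Q(T)$ is at most a constant depending only on $N$, $L$ and $\lambda$.*

The fraction $1/12$ does not depend on the size of the system or on the range of the utilities. Thus the unbounded loss in Theorem 1 comes from the choice of oracle, and the covering rule itself costs only a constant factor.

*Proof sketch.* The full proof is in Appendix A.6. Let $I_k$ be the probability that arm $k$ would decline all of its currently nonempty parked agents. The MNL form gives two guarantees:

- Planned service on arm $k$ retains at least a fraction $I_k$ of its rate.
- The parked backlog of arm $k$ is served at a rate proportional to $1-I_k$.

We add to $Q_n/\lambda_n$ a weighted sum of the parked backlogs on the arms that $n$ uses. With the right weights, $I_k$ cancels from the drift. Since the parked traffic is balanced, the largest of these quantities always belongs to a nonempty agent and has negative drift. ∎

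### 5.3 Limits for All Policies

**Theorem 3.** *There are instances with the following parameters on which no policy is stable.*

*(a) $K=2$, $L=3$, $N=5$, all features zero, and $\rho(\lambda)\le0.998$.*

*(b) $K=4$, $L=N$, and $\rho(\lambda)\le0.91$.*

*(c) Any sufficiently large $K$, $L=N$, and $\rho(\lambda)\le1-1/K+O(K^{-2}\log K)$.*

*Proof.* See Appendix A.7. ∎

Part (c) matches Proposition 2 to first order. Without a size limit, MaxWeight therefore has an asymptotically optimal worst-case guarantee.

## 6 Conclusion

Offering every waiting agent is free with one arm and costs at most a constant factor in general. MaxWeight can lose a factor of almost $K$ more than necessary, because it ignores the seats that are freed by emptying small queues. Beyond the regime of fixed-assignment slackness, regret against MaxWeight is not a safe learning objective.

## A Appendix

### A.1 Limitations & Discussion

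The best universal fraction lies between $1/12$ and $0.91$, and we do not determine it. We also do not know whether MaxWeight always achieves a fraction of order $1/K$.

Theorems 1(b), 3(b) and 3(c) use instances that are not normalized. For normalized instances, Theorems 1(a) and 3(a) show the same two phenomena with small gaps.

Algorithm 1 needs the horizon, and its design step is a linear program over all plans. It guarantees throughput, and we have not optimized its queue length.

### A.2 Two Standard Facts

**Fact 1.** *Under a stable policy, $\frac1T\sum_{t\le T}\mathbb E\,\mu(\sigma_t)\to\lambda$. In particular, $\rho(\lambda)\le1$.*

*Proof.* Let $z=Q_n(T+1)$. The queue starts at zero and grows by at most one per round, so $\sum_{t\le T}Q_n(t)\ge z(z-1)/2$. Stability therefore gives $\mathbb Ez=O(\sqrt T)$. Also, $\mathbb Ez=T\lambda_n-\sum_{t\le T}\mathbb E\,\mu_n(\sigma_t)$. This argument applies equally to schedulers that hold agents back. ∎

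**Fact 2.** *Suppose that $\Phi\ge0$ and that, for $t\ge s$, the conditional expected increment (the drift) of $\Phi(Q(t))$ is at most $C-c\|Q(t)\|_1$, where $C,c>0$. Then*
$$\sum_{t=s}^T\mathbb E\|Q(t)\|_1\le\frac{\mathbb E\,\Phi(Q(s))+CT}{c}.$$

*Proof.* Take expectations and sum over $t$. ∎

### A.3 Proof of Proposition 1

Fix an arm $k$, write $S=S_k$ and $w_n=w_{nk}$, and let
$$\Phi_k(Q)=\tfrac12Q[S]^2+\tfrac12\sum_{n\in S}Q_n^2/w_n .$$
Its partial derivative in $Q_n$ is $Q[S]+Q_n/w_n$. With $W=w_k(S\cap\mathcal N_t)$, service lowers the first-order drift by
$$\sum_{n\in S\cap\mathcal N_t}\Big(Q[S]+\frac{Q_n}{w_n}\Big)\frac{w_n}{1+W}=\frac{WQ[S]+Q[S]}{1+W}=Q[S].$$
Arrivals raise it by $\sum_{n\in S}(\lambda[S]+\lambda_n/w_n)Q_n$. The second-order terms are bounded. Under (1), Fact 2 applies to $\sum_k\Phi_k$.

When $K=1$, every plan satisfies $\sum_m\mu_m(\sigma)+\mu_n(\sigma)/w_n\le1$ for every $n$. The left side of (1) is therefore at most $\rho(\lambda)$. ∎

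### A.4 Proof of Proposition 2

Let $h(Q)$ be the maximum of $Q\cdot\mu(\sigma)$ over all plans. Then $Q\cdot\lambda\le\rho(\lambda)h(Q)$. Also $h(Q)\ge c\|Q\|_1$ for some $c>0$, since any agent can be offered alone.

Deleting an empty agent from a plan can only increase the other service rates. Hence some maximizer uses only nonempty agents. Keep its $j$ most valuable assortments, and place all remaining nonempty agents on the other $K-j$ arms. They fit because $N\le(K-j)L$.

This gives an element of $\mathcal M(\mathcal N_t)$ of value at least $(j/K)h(Q)$. Under MaxWeight, the drift of $\frac12\|Q\|_2^2$ is therefore at most
$$N/2-\big(j/K-\rho(\lambda)\big)h(Q),$$
and Fact 2 applies. If holding back is allowed, all $K$ assortments can be kept, which gives stability whenever $\rho(\lambda)<1$. ∎

### A.5 Proof of Theorem 1

**Lemma 1.** *Let $\nu=\mu(\sigma^0)$ for some $\sigma^0\in\mathcal M([N])$, and suppose that $q=\lambda-\nu$ is positive in every coordinate. Suppose also that*
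$$q\cdot\mu(\sigma)<q\cdot\nu\quad\text{for all }\sigma\in\mathcal M([N])\text{ with }\mu(\sigma)\ne\nu.\tag{2}$$
*Then every policy with $\mathcal R(T)=o(T)$ has $\mathcal Q(T)\to\infty$.*

*Proof.* Suppose that $\mathcal Q(T)$ is bounded along a subsequence. Define
$$\pi_T(Q,\sigma)=\frac1T\sum_{t\le T}\mathbb P(Q(t)=Q,\ \sigma_t=\sigma).$$
These distributions are tight along the subsequence by Markov's inequality. A further subsequence therefore converges pointwise to a probability distribution $\pi$.

Each state has finitely many predecessors, and $\pi_T$ satisfies each balance equation up to an error of $1/T$. Hence $\pi$ is stationary for the Markov chain that offers $\sigma$ with probability $\pi(\sigma|Q)$. The states of positive mass form a closed set, and all of them are recurrent.

Every term in the regret is nonnegative and $\mathcal R(T)/T\to0$. Thus $\pi$ gives mass only to pairs in which $\sigma$ is a MaxWeight choice at $Q$.

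In any round, it has positive probability that all arms decline and exactly a prescribed set of agents receives arrivals. So every $Q'\ge Q$ is reachable from $Q$. In particular, the state $\lceil mq\rceil$ is recurrent for all large $m$. We show that this is impossible.

Choose $\eta>0$ such that every $y$ with $\|y-q\|_\infty\le2\eta$ is positive and satisfies (2) in place of $q$. Start the chain at time $0$ from $\lceil mq\rceil$, where $m\ge1/\eta$. The process
$$\xi(t)=Q(t)-\lceil mq\rceil-\sum_{s<t}\big(\lambda-\mu(\sigma_s)\big)$$
is a martingale whose coordinates have increments of size at most $2$. By Azuma's inequality,
$$\mathbb P\big(\exists t:\|\xi(t)\|_\infty>\eta(m+t)\big)\le2N\sum_{t\ge1}e^{-\eta^2(m+t)/8},$$
which is below $1/2$ for large $m$.

Outside this event, we claim that $\mu(\sigma_t)=\nu$ for all $t$. If this holds before time $t$, then
$$\|Q(t)-(m+t)q\|_\infty\le1+\eta(m+t)\le2\eta(m+t).$$
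So all queues are nonempty, and every MaxWeight choice at time $t$ has service vector $\nu$. The claim follows by induction. Thus $Q(t)\to\infty$ with probability at least $1/2$, contradicting recurrence. ∎

**Part (a).** Let $\theta_1=(1,0)$, $\theta_2=(0,1)$ and $x_n=(\log w_{n1},\log w_{n2})$, with the following weights.

| Agent | Arm 1 | Arm 2 |
|---|---|---|
| 1 | $1$ | $3/2$ |
| 2 | $1/2$ | $2$ |
| 3 and 4 | $2$ | $3/2$ |

The instance is normalized because $\sqrt2\log2<1$. The plan $\sigma^0=(\{1,2\},\{3,4\})$ has $\nu=(2/5,1/5,3/8,3/8)$. Take
$$\lambda=(0.45,\ 0.2001,\ 0.3751,\ 0.3751),\qquad q=(0.05,\ 10^{-4},\ 10^{-4},\ 10^{-4}).$$
In every other element of $\mathcal M([4])$, agent 1 has rate $1/4$, $1/3$ or $3/8$. The total rate is at most $2$, so
$$q\cdot\mu(\sigma)\le0.05\cdot\tfrac38+2\cdot10^{-4}<0.02\le q\cdot\nu .$$
Lemma 1 applies.

For the fixed assignment $(\{3,4\},\{1,2\})$, the left side of (1) is at most $0.93775$ on arm 1 and $0.9501$ on arm 2. It is stable by Proposition 1.

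**Part (b).** Set $L=1+16K^2(K-1)$, $N=KL$ and $\zeta=\delta/(5K^2L)$. Let $\theta_1=(1,0)$ and $\theta_k=(0,1)$ for $k\ge2$. Take the features to be the logarithms of the following weights.

| Type | Number | Arm 1 | Arms $2,\dots,K$ |
|---|---|---|---|
| lead | $1$ | $1$ | $\zeta$ |
| blocker | $L-1$ | $1/(8K^2)$ | $2/\delta$ |
| filler | $(K-1)L$ | $4K$ | $\zeta$ |

Let $\sigma^0$ place the lead agent and all blockers on arm 1, and the fillers elsewhere. The MNL denominator on arm 1 is $1+1+2(K-1)=2K$. Therefore
$$\nu_{\rm lead}=\frac1{2K},\qquad\nu_{\rm blocker}=\frac1{16K^3},\qquad\nu_{\rm filler}=\frac{\zeta}{1+L\zeta}\le\zeta\le\frac1{16K^3}.$$

*Instability.* Let $\sigma\in\mathcal M([N])$ have $\mu(\sigma)\ne\nu$. All arms are full, so the lead agent is either away from arm 1 or shares it with a filler. In both cases its rate is below $1/(4K)$. The total rate is at most $K$, so
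$$\nu\cdot\mu(\sigma)<\frac1{8K^2}+\frac K{16K^3}<\frac1{4K^2}\le\nu\cdot\nu .$$
Lemma 1 applies with $q=(c-1)\nu$.

*A stable policy.* Split the blockers into $K-1$ groups of size $16K^2$, and let the lead agent form one more group. Use the following rule.

- If some filler is nonempty, offer arm 1 as many nonempty fillers as fit, and nobody else. Place the remaining nonempty agents on the other arms. They fit, since either arm 1 is full or at most $L$ agents remain.
- Otherwise, use arm 1 for the lead agent and one of the other arms for each blocker group.

Let $Z$ be the total filler backlog. Fillers arrive at total rate at most $K(K-1)L\zeta\le\delta/5$. When $Z>0$, a filler is served with probability at least $1/2$.

Fix a group with backlog $Y$ and arrival rate $\alpha$. When $Z=0<Y$, the group is served with probability at least $s$, where:

- for the lead agent, $s=1/2$ and $\alpha\le(1-\delta)/2$;
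- for a blocker group, $s=1-\delta/2$ and $\alpha\le1-\delta$.

In both cases $\alpha\le s-\delta/2$ and $s\le1$. Whenever $Y+2Z>0$, the drift of $Y+2Z$ is therefore at most
$$\alpha+2\delta/5-s\le-\delta/10 .$$
Its increments are bounded, so Fact 2 applies to the sum of $(Y+2Z)^2$ over all groups. ∎

### A.6 Proof of Theorem 2

The cyclic construction gives $|P_k|\le\lceil N/K\rceil\le L$. For the distribution $p$ chosen by the algorithm, define the true planned rates
$$\bar\mu_{nk}=\mathbb E_{(G_l)_l\sim p}\big[\mathbb 1(n\in G_k)\,\mu_k(n|G_k)\big],\qquad\bar\mu_n=\sum_k\bar\mu_{nk}.$$
Call the design $(P,p)$ *good* if
$$\lambda[P_k]\le0.17\ \text{ for all }k,\qquad\bar\mu_n\ge\tfrac{35}3\lambda_n\ \text{ for all }n.\tag{3}$$

**Lemma 2.** *If $\rho(\lambda)\le1/12$, the design is good with probability at least $1-C_0e^{-c_0\tau}$, where $C_0,c_0>0$ do not depend on $T$.*

*Proof.* Let $\eta=1/300$. We first show that, with the stated probability, every estimate lies between $1-\eta$ and $1+\eta$ times its true value. For $\hat\lambda_n$, this is Hoeffding's inequality.

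For $\hat w_{nk}$, consider an even round $t\le\tau$. It contributes to $b_{nk}$ if $A_n(t-1)=1$, the draw in round $t$ places $n$ on $k$, and arm $k$ declines everyone. Given the history before round $t-1$, this has probability at least
$$\frac{\lambda_n}{K\,(1+w_k([N]))}.$$
By Azuma's inequality, $b_{nk}\ge c_1\tau$ for some $c_1>0$, except with probability exponentially small in $\tau$.

Whenever $n$ is offered to $k$, the probability of serving $n$ is $w_{nk}$ times the probability of declining everyone. Hence $a_{nk}-w_{nk}b_{nk}$ is a sum of $\tau$ bounded martingale differences. Its absolute value is at most $\eta w_{nk}c_1\tau$, again except with exponentially small probability. A union bound gives the claimed accuracy.

Now assume this accuracy and put $\gamma=(1+\eta)/(1-\eta)$. Each member of $P_k$ after the first has an estimated rate at most the average of the $K$ sorted rates ending with its own. These blocks of $K$ rates are disjoint, so
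$$\hat\lambda[P_k]\le\max_n\hat\lambda_n+\frac1K\sum_n\hat\lambda_n .$$
Definition 2 gives $\max_n\lambda_n\le1/12$ and $\sum_n\lambda_n\le K/12$. Hence $\lambda[P_k]\le\gamma/6<0.17$.

Finally, every coordinate of $\hat\mu(\sigma)$ is within a factor $\gamma$ of its true value. Some distribution over plans has true rates at least $12\lambda$, so the optimum in step 3 is at least $12/(\gamma(1+\eta))$. Converting back to true rates gives $\bar\mu_n/\lambda_n\ge12/\gamma^3>35/3$. ∎

**Lemma 3.** *Step 4 produces an element of $\mathcal M(\mathcal N_t)$. Let $I_k=1/(1+w_k(P_k\cap\mathcal N_t))$. Given the history before round $t$,*
$$\mathbb E\sum_{n\in P_k}D_n(t)\ge\tfrac25(1-I_k)\quad\text{for all }k,\tag{4}$$
$$\mathbb E\,D_n(t)\ge\tfrac3{20}\sum_k\bar\mu_{nk}I_k\quad\text{for all }n\in\mathcal N_t.\tag{5}$$

*Proof.* Agents are evicted only from open arms, and the sets $G_k$ are disjoint. So an agent that is due to move is still in its parking seat. If arm $k$ holds $L+1$ agents after a move, one of them is outside $G_k$, because $|G_k|\le L$. That agent takes the vacated seat. Thus all size limits are preserved and nobody is dropped.

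Inequality (4) counts only the rounds in which the parking seating is offered unchanged.

For (5), condition on the other branch, which has probability $3/5$, and on a plan with $n\in G_k$. With probability at least $1/4$, arm $k$ is open and the parking arm of $n$ is either closed or equal to $k$. In that case $n$ ends on arm $k$.

An open arm never receives an evicted agent, so its final assortment lies in $G_k\cup(P_k\cap\mathcal N_t)$. Since $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$, agent $n$ is served with probability at least
$$\frac{w_{nk}}{1+w_k(G_k)+w_k(P_k\cap\mathcal N_t)}\ge\mu_k(n|G_k)\,I_k .$$
Averaging over the plan proves (5). ∎

**Lemma 4.** *For every good design there is a function $\Phi$ with $0\le\Phi(Q)\le C\|Q\|_1^2$ whose drift in step 4 is at most $C-\|Q\|_1/(160N^2)$. The constant $C$ depends only on $N$, $L$ and $\lambda$.*

*Proof.* Let $y_{nk}=\bar\mu_{nk}/\bar\mu_n$, so that $\sum_ky_{nk}=1$. Define
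$$X_n=\frac{Q_n}{\lambda_n}+\frac{35}8\sum_ky_{nk}\,Q[P_k],$$
and let $\Delta_n$ be its increment in one round. Then $|\Delta_n|\le1/\lambda_n+5L$. Note that $\frac{35}8\cdot0.17=\frac34-\frac1{160}$.

If $Q_n>0$, then (3), (4) and (5) give
$$\mathbb E\Delta_n\le1-\frac74\sum_ky_{nk}I_k+\frac{35}8\sum_ky_{nk}\Big(0.17-\frac25(1-I_k)\Big)=-\frac1{160}.\tag{6}$$
If $Q_n=0$, we use $Q[P_k]\le\lambda[P_k]\max_m(Q_m/\lambda_m)\le0.17\|X\|_\infty$. Counting only arrivals in the drift, we obtain
$$X_n\le\tfrac34\|X\|_\infty\qquad\text{and}\qquad\mathbb E\Delta_n\le2.\tag{7}$$

Choose $r\ge2$ with $2N(3/4)^{r-1}\le1/320$, and let $\Phi=\|X\|_r^2$. The bound $\Phi\le C\|Q\|_1^2$ is immediate, as is the drift bound at $Q=0$.

For $Q\ne0$, we use the standard smoothness inequality for $\ell_r$ with $r\ge2$ (see [16]). For $X\ge0$, it reads
$$\|X+\Delta\|_r^2\le\|X\|_r^2+2\|X\|_r^{2-r}\sum_nX_n^{r-1}\Delta_n+(r-1)\|\Delta\|_r^2 .$$
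By (7), the largest coordinate of $X$ belongs to a nonempty agent. So (6) and (7) give
$$\sum_nX_n^{r-1}\mathbb E\Delta_n\le\|X\|_\infty^{r-1}\Big(-\frac1{160}+2N\big(\tfrac34\big)^{r-1}\Big)\le-\frac{\|X\|_\infty^{r-1}}{320}.$$
The lemma follows from $\|X\|_r^{r-2}\le N\|X\|_\infty^{r-2}$ and $\|X\|_\infty\ge\|Q\|_1/N$. ∎

To prove the theorem, note that $\|Q(t)\|_1\le N(t-1)$ always. The exploration rounds therefore contribute at most $N\tau^2$ to $T\mathcal Q(T)$.

Condition on the history at the end of exploration. If the design is good, Lemma 4 and Fact 2 bound the remaining contribution by $160N^2C(N^2\tau^2+T)$. Otherwise it is at most $NT^2$. By Lemma 2,
$$\mathcal Q(T)\le160N^2C+\frac{(N+160N^4C)\tau^2}{T}+NTC_0e^{-c_0\tau}.$$
Since $\tau=\lceil T^{1/3}\rceil$, the last two terms tend to zero. ∎

### A.7 Proof of Theorem 3

**Part (a).** All weights equal $1$. Call agents 1 and 2 *heavy*, and agents 3, 4 and 5 *light*. The equal mixture of the plans $(\{1\},\{2\})$ and $(\{1,2\},\{3,4,5\})$ has service vector
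$$\lambda^*=\big(\tfrac5{12},\tfrac5{12},\tfrac18,\tfrac18,\tfrac18\big).$$
Take $\lambda=0.998\lambda^*$ and $v=(1,1,\frac49,\frac49,\frac49)$, so that $v\cdot\lambda=0.998$.

An arm holding $i$ heavy and $j$ light agents contributes $(i+4j/9)/(1+i+j)$ to $v\cdot\mu(\sigma)$:

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | $0$ | $2/9$ | $8/27$ | $1/3$ |
| $i=1$ | $1/2$ | $13/27$ | $17/36$ | |
| $i=2$ | $2/3$ | $11/18$ | | |

Thus $v\cdot\mu(\sigma)\le1$ for every plan. If exactly one or two light agents are offered, then
$$v\cdot\mu(\sigma)\le\max\big\{\tfrac12+\tfrac{13}{27},\ \tfrac23+\tfrac8{27}\big\}=\tfrac{53}{54}.$$

Suppose that a policy is stable. Let $\phi_0$, $\phi_{12}$ and $\phi_3$ be the expected fractions of rounds with no, one or two, and three nonempty light agents. Fact 1 gives $0.998\le1-\phi_{12}/54+o(1)$, so
$$\phi_{12}\le0.108+o(1).$$

Every offered agent has rate at least $1/4$, and the total light arrival rate is below $3/8$. Fact 1 therefore gives $\phi_3\le1/2+o(1)$. Hence $\phi_0\ge0.392-o(1)$.

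A round with no nonempty light agent is followed by a round with one or two with probability $3\lambda_3(1-\lambda_3)>0.32$. Therefore $\phi_{12}\ge0.32\,\phi_0-o(1)\ge0.125-o(1)$, a contradiction.

**Parts (b) and (c).** We construct an instance of load at most $\rho$ with no stable policy whenever $\rho,u\in(0,1)$ satisfy
$$\rho(K-u)>K-1+(1-\rho u)^{K-1}.\tag{8}$$
Let $L=N=2K-1$, and let $B$ be large. The agents are as follows.

- Agent $g$ has weight $B$ on arm 1 and $B^{-2}$ elsewhere.
- For $k=2,\dots,K$, the slow agent $s_k$ has weight $B^{-1}$ on arms $1$ and $k$, and $B^{-2}$ elsewhere.
- For $k=2,\dots,K$, the fast agent $f_k$ has weight $B^2$ on every arm.

Let $\sigma'$ offer $g$ to arm 1 and each $s_k$ to arm $k$. Let $\sigma''$ offer all slow agents to arm 1 and each $f_k$ to arm $k$. Set
$$\lambda=\rho\big[(1-u)\mu(\sigma')+u\mu(\sigma'')\big].$$
Define $v_g=1$, $v_{s_k}=B$ and $v_{f_k}=0$. As $B\to\infty$, we have $v\cdot\lambda\to\rho(K-u)$ and $\lambda_{f_k}\to\rho u$.

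In any plan, each of the $K$ terms $v_n\mu_n(\sigma)$ with $v_n>0$ is at most $1$. If a fast agent is offered, one of these terms is at most $1/B$:

- If $g$ is not on arm 1, or shares it with a fast agent, then $\mu_g\le1/B$.
- Otherwise, $g$ is on arm 1 and a fast agent is on some arm $k\ge2$. Then $\mu_{s_k}\le B^{-2}$ wherever $s_k$ is placed.

A fast arrival in round $t-1$ forces a fast agent to be offered in round $t$. So under every policy and for all $t\ge2$,
$$\mathbb E\,v\cdot\mu(\sigma_t)\le K-1+1/B+(1-\lambda_{f_2})^{K-1}.$$
By (8), the right side is below $v\cdot\lambda$ for large $B$. Fact 1 rules out stability.

For (b), take $K=4$, $u=0.45$ and $\rho=0.91$. The left side of (8) is $3.2305$, and the right side is below $3.206$.

For (c), take
$$u=\frac{2\log K}{K-1},\qquad\rho=\frac{K-1+2/K}{K-u}=1-\frac1K+O\Big(\frac{\log K}{K^2}\Big).$$
For large $K$ we have $u<1$ and $1/2\le\rho<1$. Hence $(1-\rho u)^{K-1}\le e^{-u(K-1)/2}=1/K$, and (8) holds. ∎
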